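# The Query Complexity of Planning in Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The basic operation of planning in a discounted zero-sum stochastic game is to take the expectation of a value vector under the transition kernel. Shapley's value iteration makes about $H=1/(1-\gamma)$ such queries, and this is optimal among methods that stay in the span of their residuals. We determine the complexity for arbitrary randomized algorithms: it is $H^{2/3}$ up to logarithmic factors. If the planner also holds a model with error $\delta$, the complexity is $\tilde\Theta(1+(\delta H)^{2/3})$. The upper bound comes from a proximal-point method that sketches the model error once and reuses the sketch in every subproblem. The lower bound embeds a deep threshold circuit with hidden weights in a turn-based game. The two bounds also identify the optimal trade-offs between queries, rounds of adaptivity and, when no model is given, generative-model samples.

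## 1 Introduction

Zero-sum stochastic games [1] are the standard model of competitive reinforcement learning. Dynamic programming accesses their transition kernel $P$ through products $V\mapsto PV$. Such a product may require a pass over a large dataset, an expensive simulation, or a round of communication. It is therefore natural to ask how many products are needed.

Value iteration uses $\tilde O(H)$ of them. Momentum helps under spectral assumptions [2, 3], but methods whose iterates lie in the span of past residuals need $\Omega(H)$ steps in general [2, 4]. These lower bounds do not cover other algorithms. In the average-reward setting, Lee and Ryu [5] explicitly leave open whether violating the span condition can help. To our knowledge, for stochastic games there has been neither an algorithm sublinear in $H$ nor a tight lower bound for unrestricted algorithms.

A planner often also has an inaccurate model $\hat P$. For Markov decision processes (MDPs), operator splitting [6] then needs only logarithmically many true products, provided the model error $\delta$ is $O(1/H)$. This raises a more general question: *how many products with the true kernel does it take to solve a stochastic game, given a model with error $\delta$?*

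**Contributions.** We answer this question up to logarithmic factors.

- We give an algorithm, SP-VI, that solves every game with $\tilde O(1+(\delta H)^{2/3})$ queries. Without a model it uses $\tilde O(H^{2/3})$.
- We prove a matching lower bound for all randomized algorithms. It holds for turn-based games with two actions per state, at constant accuracy, and with exact real-valued answers.
- We show that $Q$ queries in $R\le Q$ adaptive rounds suffice exactly when $R\sqrt Q\gtrsim\delta H$, up to logarithms.
- We show that with $k$ samples from each row of $P$ and no model, the complexity is $\tilde\Theta(1+\min\{H/\sqrt k,\,H^{2/3}\})$.

| Method | Problem | Queries to $P$ | Additional resource |
|---|---|---|---|
| Value iteration [1] | games | $H$ | none |
| OS-VI [6] | MDPs | $1$ | model with $\delta\le 1/(2H)$ |
| Sample reuse [7] | MDPs | $1+H/\sqrt k$ | $k$ samples per row |
| **SP-VI (Theorem 2)** | games | $1+(\delta H)^{2/3}$ | any model, or none ($\delta=2$) |
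| **Lower bound (Theorem 5)** | games | $(\delta H)^{2/3}$ | the same |

*Table 1: Worst-case query counts, omitting logarithmic factors.*

**Related Work.** The closest work is that of Jin, Karmarkar, Sidford and Wang [7, 8]. In [8] they combine truncated updates with recursive variance reduction. In [7] they reduce an MDP to proximal subproblems and reuse samples across them. Our algorithm adopts this architecture and implements reuse by the random rounding of Saks and Zhou [9]. For MDPs without a model, an $\tilde O(H^{2/3})$ bound is what one would expect from feeding [7] with $\ell_1$-samplers [10]. What we add is a sketch of the signed model error and an implicit step that needs no monotonicity. These give the dependence on $\delta$ and cover games. The sketch combines Count-Min estimates [11] with recursive subsampling [12, 13].

Correcting a surrogate at an anchor point, and regularizing in proportion to its error, is a technique from distributed optimization [14, 15]. Implicit steps for MDP planning are also studied in [16]. The sample complexity of turn-based games, a different resource, is treated in [17].

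Our lower bound has the layered structure of pointer chasing [18]. It uses a truncated likelihood ratio for adaptive measurements of a spiked Gaussian matrix, as in Simchowitz, El Alaoui and Recht [19].

## 2 Problem Setup and Background

A game has $S$ states and $M$ triples $(s,a,b)$, where $a$ and $b$ are actions of the maximizer and the minimizer at $s$. The rewards $r\in[-1,1]^M$ and the discount $\gamma\in(0,1)$ are known. The row-stochastic kernel $P\in\mathbb R^{M\times S}$ is unknown. The game is *turn-based* if at most one player has a choice in each state.

Let $\operatorname{val}:\mathbb R^M\to\mathbb R^S$ return the value of the matrix game at each state. This map is $1$-Lipschitz in the sup norm. The value $V^\star$ of the game is the fixed point of
$$T(V)=\operatorname{val}(r+\gamma PV).$$
A strategy is *$\varepsilon$-optimal* if it guarantees $V^\star$ up to $\varepsilon$ from every state against every opponent.

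**Main objective.** A *query* sends $V\in\mathbb R^S$ and receives $PV$. This is equivalent to one evaluation of the Shapley operator on action values. We minimize the number of queries and do not charge for other computation.

**Secondary objective.** Queries that do not depend on each other's answers may be submitted in one *round*. We also count rounds.

**Notation.** $\|\cdot\|$ is the sup norm, $[n]=\{1,\dots,n\}$, and $\operatorname{clip}_\tau$ projects each coordinate onto $[-\tau,\tau]$. A tilde hides polylogarithmic factors in $M$, $H$, $1/\varepsilon$, the inverse failure probability $1/\nu$, and the budget parameters.

**Definition 1 (Model error).** A known row-stochastic $\hat P$ has error $\delta\in(0,2]$ if every row of $P-\hat P$ has $\ell_1$-norm at most $\delta$.

Every stochastic matrix has error $2$, so this includes planning without a model.

### 2.1 Proximal-Point Iteration

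For $\lambda>0$ and a center $V$, define
$$F_V(g)=\frac{\operatorname{val}(r+\gamma g)+\lambda V}{1+\lambda}.$$
Let $\operatorname{Prox}(V)$ be the unique solution of $W=F_V(PW)$. Each application of $\operatorname{Prox}$ reduces the distance to $V^\star$ by the factor $1-1/(1+\lambda H)$ (Lemma 7). A smaller $\lambda$ gives fewer but harder subproblems. The model alone handles $\lambda$ of order $\delta$. We will handle $\lambda=2\delta/m$ after $\tilde O(m^2)$ preliminary queries.

## 3 Sketched Proximal Value Iteration

The preliminary queries produce random corrections of the model.

**Lemma 1 (Sketch).** Let $m,L\ge1$ be integers. From $O(mL^4)$ random non-adaptive queries one can compute a matrix $\tilde P$ with the following property. For each row $\ell$ there is an event $G_\ell$, of probability at least $1-4S2^{-L}$, such that for all fixed $U\in\mathbb R^S$ and $s\in\mathbb R$,
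$$\mathbb E\big[e^{s((\tilde P-P)U)_\ell}\,\mathbf 1_{G_\ell}\big]\le\exp\Big(\frac{s^2\delta^2\|U\|^2}{4mL}\Big).\tag{1}$$

The matrix $\tilde P$ may have negative entries, and it is accurate only on vectors chosen independently of it. We therefore plan with $\hat P$ and use sketches only to track $PW$ along the iterates.

> **Procedure** $\mathrm{Halve}(V,W_0,\Delta;\tilde P_1,\dots,\tilde P_m)$
>
> 1. Set $\tau=\Delta/(2m)$ and query $g_0=PW_0$.
> 2. For $t=1,\dots,m$, let $U_t$ solve
> $$U=\operatorname{clip}_\tau\big(F_V(g_{t-1}+\hat PU)-W_{t-1}\big),$$
> and set $W_t=W_{t-1}+U_t$ and $g_t=g_{t-1}+\tilde P_tU_t$.
> 3. Return $W_m$.

The equation in step 2 is a fixed-point equation for a known contraction. Its solution is unique and costs no queries.

> **Algorithm 1: SP-VI**
>
> **Input:** $\hat P$, $\delta$, an integer $m\ge1$, and $\varepsilon,\nu\in(0,1]$.
>
> 1. Set $\lambda=2\delta/m$, $\kappa=1+\lambda H$, $\eta=\varepsilon/(2\kappa)$, and
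> $$N=\Big\lceil\kappa\ln\frac{2H}{\varepsilon}\Big\rceil,\quad J=\Big\lceil\log_2\frac{12HNS}{\eta\nu}\Big\rceil,\quad L=\Big\lceil\log_2\frac{12NJmM^2}{\nu}\Big\rceil.$$
> 2. In one round, build independent sketches $\tilde P_{j,t}$ for $j\in[J]$, $t\in[m]$.
> 3. Set $V^0=0$. For $i=0,\dots,N-1$:
>    - Set $W=V^i$.
>    - For $j=1,\dots,J$, set $W\leftarrow\mathrm{Halve}(V^i,W,3H2^{1-j};\tilde P_{j,1},\dots,\tilde P_{j,m})$.
>    - Draw $\omega_i$ uniformly from $[0,1)$ and set $V^{i+1}=\eta\lfloor W/\eta+\omega_i\mathbf 1\rfloor$.
> 4. Return $V^N$.

With high probability, rounding makes the centers $V^i$ coincide with a sequence that does not depend on the sketches. This is what permits reuse.

**Theorem 2.** Suppose $\hat P$ has error $\delta$, and let $\Lambda=\ln(3mMH/(\varepsilon\nu))$. With probability at least $1-\nu$, Algorithm 1 returns $V^N$ with $\|V^N-V^\star\|\le\varepsilon$. It makes $O(m^2\Lambda^5)$ queries in its first round and $O((1+\delta H/m)\Lambda^2)$ queries afterwards.

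**Corollary 3.** An $\varepsilon$-accurate value and $\varepsilon$-optimal stationary strategies for both players can be found with $\tilde O(1+(\delta H)^{2/3})$ queries.

The next corollary concerns undiscounted games. For comparison, span methods need $\Omega(D/\varepsilon)$ steps already for MDPs [5].

**Corollary 4.** Let $T_1(V)=\operatorname{val}(r+PV)$. Suppose $T_1(h)=h+\rho\mathbf 1$ for some scalar $\rho$ and some $h$ with $\|h\|\le D$, where $D$ is known. Then $\tilde O(1+(\delta D/\varepsilon)^{2/3})$ queries suffice to find $u$ with $\|T_1(u)-u-\rho\mathbf 1\|\le\varepsilon$.

## 4 A Matching Lower Bound

**Theorem 5.** There is an absolute constant $C$ such that the following holds. Let $1\le R\le Q$ and $k\ge0$ be integers, let $\delta\in(0,1]$, and suppose
$$\delta H\ge C\,R\sqrt{Q+k}\,\ln(Q+k+1).\tag{2}$$
Then there is a family of turn-based games with the following properties.

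- The games have $\mathrm{poly}(Q+k)$ states and at most two actions per state, and they differ only in $P$.
- A single known model satisfies $(1-\delta)\hat P\le P\le(1+\delta)\hat P$ entrywise for all of them.
- Consider any randomized algorithm that makes at most $Q$ queries in $R$ rounds and draws at most $k$ samples from each row of $P$. On some game of the family, it returns a $1$-accurate value with probability at most $1/9$. The same holds for returning a $1$-optimal stationary strategy of the maximizer.

The construction rests on a gadget in which the two players together compute a weighted majority vote. Inputs and outputs are represented by the signs of state values. The gadget loses one unit of amplitude per use, so a circuit of depth $K$ can be simulated whenever every vote has margin at least of order $K/H$.

We hide the weights of each vote in an $n$-dimensional Gaussian vector, which gives margins of order $\delta/\sqrt n$. With fewer than about $n$ measurements per vector, an algorithm uncovers only one layer per round. Taking $K\approx R$ and $n\approx Q$ gives (2).

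**Corollary 6.** For $\varepsilon\le1$, the following hold in the worst case, up to logarithmic factors.

1. The query complexity is $1+(\delta H)^{2/3}$. Without a model it is $H^{2/3}$.
2. $Q$ queries in $R\le Q$ rounds suffice if and only if $R\sqrt Q\gtrsim\delta H$.
3. With $k\ge1$ samples per row and no model, the query complexity is $1+\min\{H/\sqrt k,\,H^{2/3}\}$.

Part 3 shows that the trade-off obtained for MDPs in [7] extends to games, and that for games it is optimal when $k\ge H^{2/3}$.

**Remark.** In Theorem 5, the $\chi^2$ and KL divergences of each row from the model are at most $\delta^2$. Either bound implies $\ell_1$-error $O(\delta)$. Parts 1 and 2 therefore remain tight if $\delta^2$ is defined as a bound on one of these divergences.

## 5 Conclusion

For zero-sum stochastic games, the optimal exponent of the horizon is $2/3$, and a model with error $\delta$ replaces $H$ by $\delta H$.

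Our results have three limitations. They count queries, and we claim no improvement in arithmetic cost. The algorithm needs the whole vector $PV$, not only $T(V)$. Finally, the lower bound uses both players and only products from the right, so it says nothing about MDPs or about oracles that also multiply by $P^\top$.

# Appendix

## A Technical Preliminaries

### A.1 Useful Lemmas

We repeatedly use the bound $\mathbb E e^{\langle a,y\rangle}\le e^{\|a\|_2^2/2}$ for a uniform sign vector $y$.

**Lemma 7.** With $\kappa=1+\lambda H$, we have $\|\operatorname{Prox}(V)-V^\star\|\le(1-1/\kappa)\|V-V^\star\|$.

*Proof.* Let $W=\operatorname{Prox}(V)$. Then $(1+\lambda)(W-V^\star)=T(W)-T(V^\star)+\lambda(V-V^\star)$. Hence $(1+\lambda-\gamma)\|W-V^\star\|\le\lambda\|V-V^\star\|$. ∎

**Lemma 8.** If $\Pi$ is an orthogonal projector of rank at most $q$ and $y$ is a uniform sign vector, then $\Pr[\|\Pi y\|_2^2>a]\le2^{q/2}e^{-a/4}$.

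*Proof.* For an independent standard Gaussian vector $z$,
$$\mathbb Ee^{\|\Pi y\|_2^2/4}=\mathbb Ee^{\langle\Pi z,y\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi z\|_2^2/4}\le2^{q/2}.$$
Apply Markov's inequality. ∎

### A.2 The Sketch (Proof of Lemma 1)

Let $x$ be a row of $P-\hat P$. A query $V$ reveals $\langle x,V\rangle$. Put $\theta=\delta/(8mL^2)$ and $w=64mL^2$. Let $D_0,\dots,D_{L-1}$ be diagonal matrices with independent entries uniform on $\{0,2\}$.

**Construction.** Start from $x_0=x$. For $l=0,\dots,L-1$, do the following.

1. Hash the coordinates uniformly into $w$ buckets, independently $8L+1$ times. Let $z_l(j)$ be the median, over these hashings, of the sum of $x_l$ over the bucket containing $j$.
2. Set $\hat x_l(j)=\operatorname{sign}(z_l(j))\,(|z_l(j)|-\theta)_+$.
3. Set $\rho_l=x_l-\hat x_l$ and $x_{l+1}=D_l\rho_l$.

The corresponding row of $\tilde P-\hat P$ is $\hat x=\sum_l\hat x_l$.

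All rows use the same hashings and the same $D_l$. By induction, $x_l$ equals $D_{l-1}\cdots D_0x$ minus a vector computed at earlier levels. Thus all bucket sums follow from the queries $D_{l-1}\cdots D_0\mathbf 1_{\text{bucket}}$. These $L(8L+1)w$ queries are non-adaptive.

**Error.** Let $E_l$ be the event that $\|x_l\|_1\le2\delta$ and $\|z_l-x_l\|\le\theta$. Both $E_l$ and $\rho_l$ are determined before $D_l$ is drawn. On $E_l$, each $\hat x_l(j)$ lies between $0$ and $x_l(j)$ and within $2\theta$ of $x_l(j)$. Hence
$$|\rho_l(j)|\le\min\{|x_l(j)|,2\theta\},\qquad\|\rho_l\|_2^2\le4\theta\delta=\frac{\delta^2}{2mL^2}.\tag{3}$$

Let $G$ be the intersection of all $E_l$ with the event $D_{L-1}\cdots D_0=0$. On $G$, the first bound in (3) gives $x_L=0$. Summing $x_l-x_{l+1}=\hat x_l-(D_l-I)\rho_l$ yields
$$\hat x-x=\sum_l(D_l-I)\rho_l.$$
The diagonal of $D_l-I$ is a uniform sign vector. On $E_l$, the conditional expectation of $e^{s\langle(D_l-I)\rho_l,U\rangle}$ is therefore at most $\exp(s^2\delta^2\|U\|^2/(4mL^2))$. Conditioning successively over the $L$ levels proves (1).

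**Probability of $G$.** On $E_0\cap\dots\cap E_{l-1}$,
$$\|x_l\|_1\le\delta+\sum_{i<l}\big\langle(D_i-I)|\rho_i|,\mathbf 1\big\rangle.$$
The same exponential-moment bound applies to this sum. So the probability that these events hold and $\|x_l\|_1>2\delta$ is at most $e^{-mL}\le e^{-L}$.

Now condition on $x_l$ with $\|x_l\|_1\le2\delta$. One bucket sum estimates $x_l(j)$ with expected absolute error at most $2\delta/w=\theta/4$. It errs by more than $\theta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L}$.

Finally, $D_{L-1}\cdots D_0\neq0$ with probability at most $S2^{-L}$. Altogether,
$$\Pr[G^c]\le L(1+S)e^{-L}+S2^{-L}\le4S2^{-L}.\qquad∎$$

## B Proofs for SP-VI (Algorithm 1)

### B.1 One-Step Recurrence

**Lemma 9.** Let $\lambda=2\delta/m$. Fix $V$ and $W_0$ with $\|W_0-\operatorname{Prox}(V)\|\le\Delta$. With independent sketches, Halve returns $W_m$ with $\|W_m-\operatorname{Prox}(V)\|\le\Delta/2$, except with probability $6mM^2 2^{-L}$.

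*Proof.* The tracking error is
$$e_t=g_t-PW_t=\sum_{i\le t}(\tilde P_i-P)U_i.$$
The vector $U_i$ depends only on earlier sketches, and $\|U_i\|\le\tau$.

Fix a row $\ell$ and an index $t$. Successive applications of (1) bound the exponential moment of $s\,e_t(\ell)$, restricted to the good events of that row, by $\exp(s^2\delta^2\tau^2/(4L))$. Take $s=\pm2L/(\delta\tau)$. The probability that these good events hold and $|e_t(\ell)|>\delta\tau$ is then at most $2e^{-L}$. By a union bound, $\|e_t\|\le\delta\tau$ for all $t$, except with probability
$$mM(4S2^{-L}+2e^{-L})\le6mM^22^{-L}.$$

Assume this event. Write $W^\star=\operatorname{Prox}(V)$, $d_t=\|W_t-W^\star\|$ and $Z=F_V(g_{t-1}+\hat PU_t)$. Then
$$\|g_{t-1}+\hat PU_t-PW_t\|=\|e_{t-1}+(\hat P-P)U_t\|\le2\delta\tau=\lambda\Delta/2.$$
Since $F_V$ is $1/(1+\lambda)$-Lipschitz and $W^\star=F_V(PW^\star)$,
$$\|Z-W^\star\|\le\frac{d_t+\lambda\Delta/2}{1+\lambda}.$$
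Clipping gives, coordinatewise,
$$\min\{W_{t-1}+\tau\mathbf 1,Z\}\le W_t\le\max\{W_{t-1}-\tau\mathbf 1,Z\}.$$
Hence $d_t\le\max\{d_{t-1}-\tau,\|Z-W^\star\|\}$. If $d_t\le\|Z-W^\star\|$, rearranging gives $d_t\le\Delta/2$. Therefore
$$d_t\le\max\{d_{t-1}-\tau,\ \Delta/2\}.$$
The claim follows from $m\tau=\Delta/2$. ∎

### B.2 Reusing the Sketches (Proof of Theorem 2)

Define a reference sequence by $\bar V^0=0$ and
$$\bar V^{i+1}=\eta\big\lfloor\operatorname{Prox}(\bar V^i)/\eta+\omega_i\mathbf 1\big\rfloor.$$
It is independent of the sketches. Rounding moves each coordinate by at most $\eta$, and $\|V^\star\|\le H$. By Lemma 7,
$$\|\bar V^i-V^\star\|\le(1-1/\kappa)^iH+\kappa\eta.$$
Since $\kappa\eta=\varepsilon/2$, this gives $\|\bar V^N-V^\star\|\le\varepsilon$. It also gives $\|\operatorname{Prox}(\bar V^i)-\bar V^i\|\le2\|\bar V^i-V^\star\|\le3H$.

For each $i$, consider the $J$ calls to Halve with center and starting point $\bar V^i$. The input of call $j$ is independent of the sketches that call uses. Apply Lemma 9 and a union bound over $(i,j)$. Except with probability $\nu/2$, the final output for every $i$ lies within
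$$\xi:=3H2^{-J}\le\frac{\eta\nu}{4NS}$$
of $\operatorname{Prox}(\bar V^i)$.

The shift $\omega_i$ is independent of $\bar V^i$. The probability that, for some $i$, a coordinate of $\operatorname{Prox}(\bar V^i)/\eta+\omega_i\mathbf 1$ lies within $\xi/\eta$ of an integer is at most $2NS\xi/\eta\le\nu/2$.

Outside these two events, the output for center $\bar V^i$ rounds to $\bar V^{i+1}$. By induction, $V^i=\bar V^i$ for all $i$.

The sketches cost $O(Jm^2L^4)$ queries and the calls to Halve cost $NJ$. Since $J,L=O(\Lambda)$ and $N=O(\kappa\Lambda)$, the theorem follows. ∎

### B.3 Proofs of Corollaries 3 and 4

For Corollary 3, take $m=\lceil(\delta H)^{1/3}\rceil$ and compute $V$ to accuracy $\varepsilon'=\varepsilon/(2H)$. Query $PV$, and let $\pi$ play optimally for the maximizer in the matrix games $r+\gamma PV$.

Let $T_\pi$ be the Bellman operator of the minimizer facing $\pi$. Then $T_\pi(V)=T(V)$, so $\|T_\pi(V^\star)-V^\star\|\le2\varepsilon'$. The fixed point of the $\gamma$-contraction $T_\pi$ is the payoff guaranteed by $\pi$, and it lies within $2\varepsilon'H=\varepsilon$ of $V^\star$. The argument for the minimizer is symmetric.

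For Corollary 4, choose $H=\max\{2,8D/\varepsilon\}$, so that $\gamma\ge1/2$. The vector $W=h/\gamma+\rho H\mathbf 1$ satisfies $T(W)-W=(1-1/\gamma)h$. Hence $\|V^\star-W\|\le D/\gamma$, and $\|V^\star/H-\rho\mathbf 1\|\le4D/H\le\varepsilon/2$.

Compute $V$ to accuracy $\varepsilon/6$ and put $u=\gamma V$. Then $T_1(u)-u=(T(V)-V)+V/H$, which lies within $\varepsilon/3+\varepsilon/6+\varepsilon/2=\varepsilon$ of $\rho\mathbf 1$. ∎

## C Proofs for the Lower Bound

### C.1 A Threshold Gate

Say that a state $s$ *carries* the sign $e\in\{\pm1\}$ *at amplitude* $B$ if $eV^\star(s)\ge B$.

Given input states $I_a$ and a probability vector $(p_a)$, a *gate* consists of the following new states.

- The output state $X$ has one action. It gives reward $0$ and moves to $C_a$ with probability $p_a$.
- At $C_a$, the maximizer moves either to $X$ with reward $-1$, or to $C'_a$ with reward $0$.
- At $C'_a$, the minimizer moves either to $X$ with reward $+1$, or to $I_a$ with reward $0$.

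**Lemma 10.** Suppose each $I_a$ carries $e_a$ at amplitude $B\ge1$, and the margin $\phi=\sum_ap_ae_a$ satisfies $|\phi|\ge3B/H$. Then $X$ carries $\operatorname{sign}(\phi)$ at amplitude $B-1$.

*Proof.* The number $V^\star(X)$ is the fixed point of the contraction $\Phi=\sum_ap_af_a$, where
$$f_a(u)=\gamma\max\big\{\gamma u-1,\ \gamma\min\{\gamma u+1,\ \gamma V^\star(I_a)\}\big\}.$$
Let $b=B-1$.

- If $e_a=+1$, then $f_a(b)\ge\gamma^3B$ and $f_a(-b)\le\gamma^2-\gamma^3b$.
- If $e_a=-1$, then $f_a(b)\ge\gamma^2b-\gamma$ and $f_a(-b)\le-\gamma^3B$.

Since $\gamma^2\ge\gamma^3\ge1-3/H$, averaging gives
$$\Phi(b)\ge b+\phi-3B/H,\qquad\Phi(-b)\le-b+\phi+3B/H.$$
The function $u-\Phi(u)$ is strictly increasing. Its zero is therefore at least $b$ when $\phi\ge3B/H$, and at most $-b$ when $\phi\le-3B/H$. ∎

### C.2 One Layer per Round

Let $2\le K\le n$, and put $\mu=\sqrt{32\ln n}$ and $\beta=1/(32\mu^4)$. Let $y_0=\mathbf 1\in\mathbb R^n$. For $i\in[K]$, draw independent uniform sign arrays $x_i\in\{\pm1\}^{[n]\times[2]}$ and set
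$$y_i(j)=x_i(j,1)\,x_i(j,2).$$
Layer $i$ consists of the $2n$ *rows*
$$g_{i,\ell}=z_{i,\ell}+\frac{\mu}{\sqrt n}\,x_i(\ell)\,y_{i-1},\qquad\ell\in[n]\times[2],$$
where the $z_{i,\ell}\sim N(0,I_n)$ are independent of each other and of the signs. Taking products in the definition of $y_i$ prevents weak information about $x_i$ from being amplified in the next layer.

A *protocol* works in rounds. In each round it chooses, using earlier answers, a list of vectors for each row, and it receives their inner products with that row. Different rows may receive different vectors.

Let $\Pi^t_{i,\ell}$ project onto the span of the vectors used for $g_{i,\ell}$ in rounds $1,\dots,t$. Call layer $i$ *exposed at round $t$* if
$$\max_\ell\|\Pi^t_{i,\ell}\,y_{i-1}\|_2^2>\beta n.$$
An exposed layer stays exposed. Given $y_{i-1}$, exposure at round $t$ is determined by the answers from rounds before $t$.

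**Lemma 11.** Suppose a protocol makes at most $q\le\beta n/8$ measurements of each row. Then layer $K$ is exposed at round $K-1$ with probability at most $K\sqrt{2n}\,e^{-\beta n/32}$.

*Proof.* By fixing its coins, we may assume the protocol is deterministic. By Gram–Schmidt, we may assume the vectors used for each row are orthonormal. Rotational invariance then shows that, given the signs and all earlier answers, the noise in each new answer is $N(0,1)$.

For $i\in[K-1]$, let $A_i$ be the event that layer $i$ is not exposed at round $i-1$, but layer $i+1$ is exposed at round $i$. Layer $1$ is not exposed at round $0$. It therefore suffices to prove $\Pr[A_i]\le\sqrt{2n}\,e^{-\beta n/32}$.

*Step 1: a reference law.* Condition on $y_{i+1}$ and on all $x_l$ with $l\notin\{i,i+1\}$. This fixes every $y_l$ except $y_i$, which remains uniform. Given $y_i$, the array $x=(x_i,x_{i+1})$ is uniform among arrays with the prescribed $2n$ pair products.

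Call this conditional law $\mathbb P$. Let $\mathbb P_0$ be the same law, except that the rows of layers $i$ and $i+1$ are replaced by their noise parts. Under $\mathbb P_0$, the transcript is independent of $x$.

*Step 2: stopping.* Let $t^*$ be the first round at which layer $i$ or layer $i+1$ is exposed, capped at $i$. Let $A$ be the event that layer $i+1$ is exposed at round $t^*$. Then $A_i\subseteq A$. Moreover, $A$ is determined by $y_i$ and the answers from rounds before $t^*$.

The event $A$ implies that layer $i+1$ is exposed at round $i$. Under $\mathbb P_0$, the projectors are independent of $y_i$. Lemma 8 and a union bound give
$$\mathbb P_0[A]\le2n\,2^{q/2}e^{-\beta n/4}.\tag{4}$$

*Step 3: the likelihood ratio.* Consider a row $c=(l,\ell)$ with $l\in\{i,i+1\}$, and write $x_c=x_l(\ell)$. For a measurement $v$ of this row with answer $\zeta_v$, put $a_v=\mu\langle v,y_{l-1}\rangle/\sqrt n$ if it is made before round $t^*$, and $a_v=0$ otherwise. Given $y_i$, these coefficients are predictable.

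Neither layer is exposed at round $t^*-1$, so
$$s_c:=\sum_va_v^2\le s:=\mu^2\beta,$$
where the sum runs over the measurements of row $c$. The likelihood ratio of $\mathbb P$ to $\mathbb P_0$, for $x$ together with the answers before round $t^*$, is
$$\mathcal L=\prod_c\exp\Big(x_c\sum_va_v\zeta_v-\frac{s_c}2\Big).$$

To remove the adaptive variances $s_c$, take extra independent standard Gaussians $\zeta'_c$ and define
$$w_c=\sum_va_v\zeta_v+\sqrt{s-s_c}\,\zeta'_c,\qquad\mathcal L'=\prod_ce^{x_cw_c-s/2}.$$
Averaging $\mathcal L'$ over $\zeta'$ gives $\mathcal L$.

Under $\mathbb P_0$, each $w_c$ is a sum of fresh standard Gaussians with predictable coefficients whose squares add up to $s$. Different rows use different Gaussians. The exponential martingale therefore gives, for all real numbers $(\vartheta_c)$,
$$\mathbb E_0\Big[\exp\Big(\sum_c\vartheta_cw_c\Big)\,\Big|\,y_i\Big]=\exp\Big(\frac s2\sum_c\vartheta_c^2\Big).\tag{5}$$

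*Step 4: the second moment.* Let $\bar{\mathcal L}$ be the average of $\mathcal L'$ over $x$, given $y_i$, the transcript and $\zeta'$. Both $A$ and the $w_c$ depend on $x$ only through $y_i$. Hence $\mathbb P[A]=\mathbb E_0[\bar{\mathcal L}\,\mathbf 1_A]$.

Let $x,x'$ be independent copies given $y_i$. Applying (5) with $\vartheta=x+x'$ gives
$$\mathbb E_0[\bar{\mathcal L}^2]=\mathbb E\exp\Big(s\sum_cx_cx'_c\Big).$$
The arrays $x$ and $x'$ have the same pair products. Within each of the $2n$ pairs, the two terms $x_cx'_c$ therefore equal one common uniform sign, and these signs are independent across pairs. Thus
$$\mathbb E_0[\bar{\mathcal L}^2]=\cosh(2s)^{2n}\le e^{4s^2n}=e^{\beta n/8}.$$
By Cauchy–Schwarz, (4) and $q\le\beta n/8$,
$$\mathbb P[A]\le e^{\beta n/16}\sqrt{2n}\,2^{q/4}e^{-\beta n/8}\le\sqrt{2n}\,e^{-\beta n/32}.\qquad∎$$

### C.3 The Hard Games (Proof of Theorem 5)

Put $K=R+3$ and $q=2Q+2k+1$. Choose $n=O(q\ln^2q)$, larger than a suitable absolute constant, so that
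$$q\le\beta n/8,\qquad K\le n,\qquad8/n\le0.1,\qquad n\sqrt{2n}\,e^{-\beta n/32}\le0.1.$$
For large enough $C$, condition (2) implies
$$\delta H\ge12K\sqrt n.\tag{6}$$

Draw the layers of Section C.2. Let $\mathcal E$ be the event that every $|z_{i,\ell}(j)|$ and every $|\langle z_{i,\ell},y_{i-1}\rangle|/\sqrt n$ is at most $\mu/2$. These involve at most $4n^3$ standard Gaussians. Each violates its bound with probability at most $2e^{-\mu^2/8}=2n^{-4}$, so $\Pr[\mathcal E]\ge0.9$. On $\mathcal E$, we have $\|g_{i,\ell}\|\le\mu$.

**The game.** For $j\in[n]$ and $e\in\{\pm1\}$, let $Y_0(j,e)$ be an absorbing state with reward $e$. For $i=1,\dots,K-1$, add the following states.

- For each $\ell\in[n]\times[2]$ and $\sigma\in\{\pm1\}$, add a gate with output $X_i(\ell,\sigma)$, inputs $Y_{i-1}(j,e)$, and weights
$$p(j,e)=\frac1{2n}\Big(1+\frac{\sigma e\,\delta}{\mu}\,g_{i,\ell}(j)\Big).\tag{7}$$
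- For each $j$ and $e$, add a state $Y_i(j,e)$ at which the maximizer picks $\sigma\in\{\pm1\}$. At the resulting state, the minimizer moves to either $X_i((j,1),\sigma)$ or $X_i((j,2),\sigma e)$. Both moves have reward $0$.

Finally, add readout states $O_j$ at which the maximizer picks $e$ and moves to $Y_{K-1}(j,e)$ with reward $0$. Layer $K$ is used only in the analysis.

The model $\hat P$ replaces (7) by the uniform distribution and is exact elsewhere. The family consists of the games obtained on $\mathcal E$. They have $O(Kn^2)$ states and satisfy the required entrywise bounds.

**The values reveal $y_{K-1}$.** We claim that, on $\mathcal E$, the state $Y_i(j,e)$ carries $e\,y_i(j)$ at amplitude $B_i=2(K-i)$. For $i=0$, this follows from $H\ge2K$.

Assume the claim for $i-1$. The margin of the gate $X_i(\ell,\sigma)$ is
$$\sum_{j,e}p(j,e)\,e\,y_{i-1}(j)=\frac{\sigma\delta}{\sqrt n}\Big(x_i(\ell)+\frac{\langle z_{i,\ell},y_{i-1}\rangle}{\mu\sqrt n}\Big).$$
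Its sign is $\sigma x_i(\ell)$. By (6), its magnitude is at least $\delta/(2\sqrt n)\ge3B_{i-1}/H$. By Lemma 10, the gate carries $\sigma x_i(\ell)$ at amplitude $B_{i-1}-1$.

At $Y_i(j,e)$, the maximizer can make both options of the minimizer carry $+1$ exactly when $e\,x_i(j,1)x_i(j,2)=1$. Hence $Y_i(j,e)$ carries $e\,y_i(j)$ at amplitude
$$\gamma^2(B_{i-1}-1)\ge B_{i-1}-2=B_i,$$
where we used $H\ge4K$. This proves the claim.

Since $B_{K-1}=2$, a $1$-accurate value determines $y_{K-1}$. So does a $1$-optimal strategy: picking the wrong action at $O_j$ with probability at least $1/2$ loses at least $2\gamma>1$.

**Simulation by a protocol.** Only the weights (7) are unknown, and each row $g_{i,\ell}$ occurs in two gates. A query to $P$ can therefore be answered with two measurements of each row.

To sample from (7), draw $j$ uniformly, measure $g_{i,\ell}(j)$, and draw $e$ with the resulting bias. All samples can be prepared in an initial round, with at most $2k$ measurements per row.

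After this round, run the algorithm's $R$ rounds and read a guess $\hat y$ of $y_{K-1}$ from its output. Outside $\mathcal E$, complete any undefined step arbitrarily within the same budgets. In round $R+2=K-1$, measure one row of layer $K$ along $\hat y$.

This protocol makes at most $q$ measurements per row. If $\mathcal E$ holds and the algorithm succeeds, then $\hat y=y_{K-1}$, so layer $K$ is exposed at round $K-1$. By Lemma 11, this has probability at most $0.1$. The success probability conditional on $\mathcal E$ is thus at most $1/9$, and some game of the family has success probability at most $1/9$. ∎

### C.4 Proof of Corollary 6

Apply Theorem 5 with $\min\{\delta,1\}$ in place of $\delta$. Any algorithm that succeeds with probability $2/3$ on all games must satisfy $R\sqrt{Q+k}=\tilde\Omega(\delta H)$. Taking $k=0$ gives necessity in part 2. Taking $R=Q$ gives the lower bounds in parts 1 and 3.

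The upper bound in part 1 is Corollary 3. For part 2, use Theorem 2 with $m$ equal to $\sqrt Q$ up to logarithmic factors. It makes $\tilde O(1+\delta H/\sqrt Q)$ further queries, one per round.

For part 3, take $\delta=2$ and replace each sketch by the empirical kernel of $mL$ fresh samples per row. By Hoeffding's lemma, this matrix satisfies (1) with no exceptional event. The proof of Theorem 2 applies unchanged. It gives $\tilde O(1+H/m)$ queries with $\tilde O(m^2)$ samples per row. Take the better of this bound and Corollary 3. ∎
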